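# SECOND-ORDER CONDITIONS AT ABNORMAL POINTS. A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Arutyunov's second-order necessary conditions for a minimum under a constraint $F(x)\in C$, where $C$ is a polyhedral cone in $R^k$. As in the original theorem, the variable ranges over an arbitrary vector space, the data are twice continuously differentiable on finite-dimensional subspaces, and normality is not assumed. The multiplier is obtained from the normal to a ball that moves along a segment until it touches the image of the problem. One contact gives the Lagrange equation, the index estimate and the inequality in a critical direction.

## 1. INTRODUCTION

**1.** Consider the extremal problem

$$
f(x)\to\min,\qquad x\in X,\qquad F(x)\in C. \tag{1.1}
$$

The space $X$ is a real vector space, $C\subseteq R^k$ is a cone given by finitely many linear equalities and inequalities, and $f:X\to R^1$, $F:X\to R^k$ are smooth in the sense of §2. The Lagrange function is

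$$
\mathcal L(x,\lambda)=\lambda^0f(x)+\langle y,F(x)\rangle,\qquad \lambda=(\lambda^0,y)\in R^{k+1}.
$$

A vector $\lambda$ is a Lagrange multiplier at $x_0$ if

$$
\frac{\partial\mathcal L}{\partial x}(x_0,\lambda)=0,\qquad \lambda^0\ge0,\qquad y\in N_C(F(x_0)),\qquad \lambda\ne0, \tag{1.2}
$$

where $N_C$ denotes the normal cone.

**2.** The point $x_0$ is abnormal if (1.2) has two opposite solutions $\pm(0,y)$. At such a point (1.2) says nothing about $f$. Neither does the requirement that the second derivative of $\mathcal L$ be nonnegative in a given direction for some multiplier, since one of $\pm(0,y)$ always meets it.

Arutyunov [1, Theorem 3.1] proved that, for every critical direction at a local minimum, this requirement can be met by a multiplier with a further property: the second derivative of $\mathcal L$ is nonnegative on a subspace of $\operatorname{Ker}F'(x_0)$ whose codimension in $X$ is at most $k$. This is the main theorem of [1], and it can exclude abnormal points as well as normal ones.

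The proof in [1] uses two nested families of minimization problems. A penalty method gives necessary conditions for an auxiliary problem. These conditions are then applied to a second family, which depends on the critical direction. Each of the two limit passages uses a theorem on upper limits of subspaces.

**3.** We prove the same theorem (§3) with a single nearest-point construction in place of both families. Let $S\subseteq R^{k+1}$ be the image of the problem near $x_0$. Minimality supplies a point $a$ outside $S$, and a critical direction supplies a point $b$ in $S$. We move a small ball from $a$ towards $b$ until it touches $S$. Its unit normal $\lambda$ at the contact is an approximate multiplier with the required index estimate. Because the contact is the first one, $\langle\lambda,b-a\rangle\ge0$, and in the limit this is the inequality in the critical direction.

The tools are in §2. They use only compactness, linear algebra and the derivative tests for an unconstrained minimum; not even the Lagrange multiplier rule is assumed. The sources of the ideas, including those retained from [1], are listed at the end of §3.

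## 2. ASSUMPTIONS AND NOTATION. TWO AUXILIARY LEMMAS

**1.** For a closed convex set $D$ in a Euclidean space and $z\in D$, put

$$
N_D(z)=\{\lambda:\langle\lambda,\zeta-z\rangle\le0\ \ \forall\zeta\in D\}.
$$

The tangent cone $T_D(z)$ is the polar of $N_D(z)$. The value of a bilinear mapping $Q$ at $(u,u)$ is written $Q[u]^2$.

Our smoothness assumption is that of [1]: for each finite-dimensional subspace $M\subseteq X$, the restrictions of $f$ and $F$ to $x_0+M$ are twice continuously differentiable near $x_0$. Their first derivatives at $x_0$ are then linear mappings on $X$, and their second derivatives are symmetric bilinear mappings on $X$.

Local minima are taken in the finite topology. We need only the following consequence: $F(x_0)\in C$, and $x_0$ is a local minimum of (1.1) restricted to each such $x_0+M$. All neighborhoods may depend on $M$.

**2.** The first lemma describes the moving ball.

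**Lemma 2.1.** *Let $B$ be a closed ball in a finite-dimensional Euclidean space, $G$ a $C^2$ mapping from a neighborhood of $B$ to $R^{k+1}$, and $D\subseteq R^{k+1}$ a closed convex set. Put*

$$
S=\{G(x)-z:\ x\in B,\ z\in D\},
$$

*and let $a\notin S$, $b\in S$. Then there are $x\in B$, $z\in D$ and a unit vector $\lambda$ such that*

$$
|G(x)-z|\le2\max(|a|,|b|),\qquad \lambda\in N_D(z),\qquad \langle\lambda,b-a\rangle\ge0, \tag{2.1}
$$

*and, if $x$ is interior to $B$,*

$$
G'(x)^*\lambda=0,\qquad \langle\lambda,G''(x)[u]^2\rangle\ge0\quad\forall u\in\operatorname{Ker}G'(x). \tag{2.2}
$$

*Proof.* The set $S$ is closed, because $G(B)$ is compact and $D$ is closed. Hence $r=\frac12\operatorname{dist}(a,S)>0$. Let $p$ be the first point of the segment from $a$ to $b$ at which the distance to $S$ equals $r$. It exists by continuity, and $p\ne a$. Choose a point $G(x)-z$ of $S$ nearest to $p$, with $x\in B$ and $z\in D$, and define the unit vector $\lambda$ by

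$$
G(x)-z=p+r\lambda .
$$

Both $|p|$ and $r\le\frac12|b-a|$ are at most $\max(|a|,|b|)$. This gives the first relation in (2.1).

For small $s>0$ the point $p-s(b-a)$ precedes $p$ on the segment, so its distance to $S$ exceeds $r$. Thus $|r\lambda+s(b-a)|>r$, that is,

$$
2r\langle\lambda,b-a\rangle+s|b-a|^2>0 .
$$

Letting $s\to0$ gives the third relation in (2.1).

Finally, $(x,z)$ minimizes $\frac12|G(\xi)-\zeta-p|^2$ over $(\xi,\zeta)\in B\times D$. Differentiating along the segment from $z$ to $\zeta\in D$, we get $-r\langle\lambda,\zeta-z\rangle\ge0$, so $\lambda\in N_D(z)$. If $x$ is interior to $B$, the first and second derivative tests in $\xi$ read

$$
rG'(x)^*\lambda=0,\qquad r\langle\lambda,G''(x)[u]^2\rangle+|G'(x)u|^2\ge0\quad\forall u,
$$

and (2.2) follows. $\square$

**3.** The second lemma restates the index estimate so that limits can be taken with vectors rather than subspaces.

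**Lemma 2.2.** *Let $A$ be a linear mapping from $X$ to a finite-dimensional space, and $q$ a symmetric bilinear form on $X$. The following are equivalent:*

(a) *there is a subspace $\Pi\subseteq\operatorname{Ker}A$, of codimension at most $k$ in $X$, such that $q[u]^2\ge0$ for all $u\in\Pi$;*

(b) *every finite-dimensional subspace $W\subseteq X$ with $\dim W>k$ contains a vector $u\neq0$ with $Au=0$ and $q[u]^2\ge0$.*

*Proof.* If (a) holds, each such $W$ meets $\Pi$ nontrivially, which gives (b).

Assume (b), and let $E$ be an algebraic complement of $\operatorname{Ker}A$. It is finite-dimensional. Suppose that $q$ is negative definite on a finite-dimensional subspace $N\subseteq\operatorname{Ker}A$ (possibly $N=\{0\}$). Since $(N\oplus E)\cap\operatorname{Ker}A=N$, condition (b) forces $\dim N+\dim E\le k$. Take such an $N$ of greatest dimension and put

$$
\Pi=\{u\in\operatorname{Ker}A:\ q(u,v)=0\ \ \forall v\in N\}.
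$$

Then $\operatorname{codim}\Pi\le\dim E+\dim N\le k$. If some $u\in\Pi$ had $q[u]^2<0$, then $u\notin N$, and $q$ would be negative definite on the larger subspace spanned by $N$ and $u$. This contradicts the choice of $N$. $\square$

## 3. SECOND-ORDER NECESSARY CONDITIONS

**1.** Write $q_\lambda=\frac{\partial^2\mathcal L}{\partial x^2}(x_0,\lambda)$. Following [1], let $\Lambda_a$ consist of the multipliers (1.2) for which some subspace $\Pi\subseteq X$ satisfies

$$
\operatorname{codim}\Pi\le k,\qquad \Pi\subseteq\operatorname{Ker}F'(x_0),\qquad q_\lambda[u]^2\ge0\quad\forall u\in\Pi. \tag{3.1}
$$

The cone of critical directions is

$$
\mathcal K=\{h\in X:\ \langle f'(x_0),h\rangle\le0,\ \ F'(x_0)h\in T_C(F(x_0))\}.
$$

**Theorem 3.1** (Arutyunov [1]). *Let $C\subseteq R^k$ be a polyhedral cone, and let $f$, $F$ satisfy the smoothness assumption of §2. If $x_0$ is a local minimum of (1.1) in the finite topology, then $\Lambda_a\ne\emptyset$ and*

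$$
\max_{\lambda\in\Lambda_a,\ |\lambda|=1}q_\lambda[h]^2\ge0\qquad\forall h\in\mathcal K. \tag{3.2}
$$

*Proof.* We may assume that $x_0=0$ and $f(0)=0$. Fix $h\in\mathcal K$. For a finite-dimensional subspace $M\ni h$, let $\Lambda(M,h)$ be the set of unit vectors $\lambda=(\lambda^0,y)$ with the following two properties:

(i) $\lambda^0\ge0$, $y\in N_C(F(0))$, $\frac{\partial\mathcal L}{\partial x}(0,\lambda)$ vanishes on $M$, and $q_\lambda[h]^2\ge0$;

(ii) every subspace $W\subseteq M$ with $\dim W>k$ contains a vector $u\ne0$ with $F'(0)u=0$ and $q_\lambda[u]^2\ge0$.

The first two steps show that $\Lambda(M,h)\ne\emptyset$. The third passes from $M$ to $X$.

*Step 1.* Give $M$ a Euclidean norm and put

$$
G(x)=\bigl(f(x)+|x|^4,\ F(x)-F(0)\bigr),\quad x\in M,\qquad D=(-\infty,0]\times(C-F(0)).
$$

Then $G(0)=0$, and the first and second derivatives of $\langle\lambda,G(\cdot)\rangle$ at zero agree on $M$ with those of $\mathcal L(\cdot,\lambda)$. Choose a closed ball $B\subseteq M$ centered at zero, so small that $G$ is $C^2$ near $B$ and $f\ge0$ at the feasible points of $B$. Then

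$$
x\in B,\quad G(x)\in D\quad\Longrightarrow\quad x=0. \tag{3.3}
$$

Write $C=\{w:\langle c_j,w\rangle\le0,\ j=1,\dots,m\}$. Each $c_j$ with $\langle c_j,F(0)\rangle=0$ lies in $N_C(F(0))$, and so satisfies $\langle c_j,F'(0)h\rangle\le0$. The other inequalities are strict at $F(0)$. Since also $\langle f'(0),h\rangle\le0$, we have

$$
\varepsilon G'(0)h\in D\quad\text{for all small }\varepsilon>0. \tag{3.4}
$$

For $\varepsilon=1/i$, with $i$ large, set

$$
a_i=(-\varepsilon^3,0),\qquad b_i=G(\varepsilon h)-\varepsilon G'(0)h .
$$

Both points tend to zero, and Taylor's formula gives

$$
i^2(b_i-a_i)\to\tfrac12G''(0)[h]^2. \tag{3.5}
$$

Let $S$ be as in Lemma 2.1. By (3.4), $b_i\in S$. On the other hand, $a_i\notin S$. Indeed, if $a_i=G(x)-z$ with $x\in B$ and $z\in D$, then $G(x)=z+a_i\in D$. By (3.3) we get $x=0$, and so $z=(\varepsilon^3,0)\notin D$, a contradiction.

Lemma 2.1 therefore provides points $x_i\in B$, $z_i\in D$ and unit vectors $\lambda_i$.

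*Step 2.* Along a subsequence, $x_i\to\bar x\in B$ and $\lambda_i\to\lambda$, where $|\lambda|=1$. By (2.1), $z_i\to G(\bar x)$, so $G(\bar x)\in D$. Now (3.3) gives $\bar x=0$. Thus $x_i\to0$ and $z_i\to0$, and (2.2) holds for large $i$.

We pass to the limit in the relations

$$
\langle\lambda_i,\zeta-z_i\rangle\le0\ \ (\zeta\in D),\qquad G'(x_i)^*\lambda_i=0,\qquad \langle\lambda_i,i^2(b_i-a_i)\rangle\ge0 .
$$

In view of (3.5), the result is

$$
\lambda\in N_D(0)=[0,\infty)\times N_C(F(0)),\qquad G'(0)^*\lambda=0,\qquad q_\lambda[h]^2\ge0 .
$$

This is (i).

Let $W\subseteq M$ be a subspace with $\dim W>k$. The image of $G'(x_i)$ is orthogonal to the nonzero vector $\lambda_i\in R^{k+1}$, so its dimension is at most $k$. Hence $W$ contains a unit vector $u_i$ with $G'(x_i)u_i=0$. By (2.2), $\langle\lambda_i,G''(x_i)[u_i]^2\rangle\ge0$. Any limit point $u$ of $\{u_i\}$ is a unit vector of $W$ with

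$$
G'(0)u=0,\qquad q_\lambda[u]^2\ge0. \tag{3.6}
$$

This proves (ii), and so $\lambda\in\Lambda(M,h)$.

*Step 3.* Each $\Lambda(M,h)$ is a closed subset of the unit sphere of $R^{k+1}$. For (i) this is clear, and for (ii) it follows from the compactness of the unit sphere of $W$. Moreover,

$$
\Lambda(M_1,h)\cap\dots\cap\Lambda(M_n,h)\supseteq\Lambda(M_1+\dots+M_n,h)\ne\emptyset .
$$

The intersection of all the sets $\Lambda(M,h)$ is therefore nonempty and compact. By Lemma 2.2 with $A=F'(0)$, this intersection is exactly

$$
\{\lambda\in\Lambda_a:\ |\lambda|=1,\ \ q_\lambda[h]^2\ge0\}.
$$

For $h=0$ we conclude that $\{\lambda\in\Lambda_a:|\lambda|=1\}$ is nonempty and compact, so the maximum in (3.2) is attained. For arbitrary $h\in\mathcal K$ we conclude that this maximum is nonnegative. $\square$

**2.** Two supplements follow from the proof.

*Remark 1.* By (3.6), the vector $u$ in (ii) also satisfies $\langle f'(x_0),u\rangle=0$. Add this requirement to (ii) and use Lemma 2.2 with $A=(f'(x_0),F'(x_0))$. Then the theorem holds with the stronger inclusion $\Pi\subseteq\operatorname{Ker}f'(x_0)\cap\operatorname{Ker}F'(x_0)$ in (3.1), and with the same bound on the codimension.

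*Remark 2.* Polyhedrality was used only for (3.4). That relation, and hence the theorem, holds for any closed convex set $C$ such that

$$
N_C(w)\subseteq N_C(w_0)\quad\text{for all }w\in C\text{ near }w_0=F(x_0). \tag{3.7}
$$

To see this, let $v\in T_C(w_0)$, and let $w$ be the projection of $w_0+\varepsilon v$ onto $C$. For small $\varepsilon>0$ the vector $n=w_0+\varepsilon v-w$ lies in $N_C(w)\subseteq N_C(w_0)$. Therefore

$$
|n|^2=\varepsilon\langle n,v\rangle+\langle n,w_0-w\rangle\le0,
$$

and $w_0+\varepsilon v\in C$.

The remark after Theorem 3.1 in [1] imposes (3.7) only at points of the form $w=F(x)$. Read literally, that is not sufficient. Take

$$
C=\{w\in R^3:\ w_1^2\le w_2w_3,\ w_2\ge0,\ w_3\ge0\},\qquad F(x)=(x,x^2/2,1),\qquad f(x)=-x^2,
$$

with $x\in R^1$. The only feasible point is $x_0=0$, so the literal condition holds. But $N_C(F(0))=\{(0,-s,0):s\ge0\}$, the direction $h=1$ is critical, and $q_\lambda[1]^2=-2\lambda^0-s<0$ for every multiplier.

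**3.** According to [1], conditions of the form $\Lambda_a\ne\emptyset$ originate in the work of Arutyunov and Tynyanskii [2]. Related inequalities, with larger sets of multipliers, are due to Milyutin [3] and Agrachev [4]. Later accounts and extensions of Theorem 3.1 include [5, 6, 7]. As far as I know, their proofs also rest on the penalty method and auxiliary problems, and I know of no proof as short as the one above. The detailed comparison that follows is with [1] only.

Two devices are taken from [1]: the term $|x|^4$, and the finite intersection argument of Step 3, which [1] traces to [8]. The position of the ball on its segment plays the role of the additional scalar variable $\chi$ in [1], an idea credited there to Agrachev [9]. Obtaining multipliers by minimizing a distance in the image space is Mordukhovich's method of metric approximations [10]; see also McShane's penalty proof of the multiplier rule [11]. Moving a ball to its first contact is a familiar device in proofs of maximum principles. The last relation in (2.1) is a mean value inequality of the kind studied by Zagrodny [12] and by Clarke and Ledyaev [13]. Lemma 2.2 is standard linear algebra.

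The contribution here is to combine these ideas so that one minimization gives all the conditions together. The sign of $\langle\lambda,b-a\rangle$ comes from the first contact, and the bound $k$ comes from $G'(x)^*\lambda=0$. This removes the smoothed penalty functions, the intermediate theorem for a problem with an extra inequality, the cases $\chi=1$ and $\chi<1$, and one of the two nested limits. The ultrafilter construction and the theorems on limits of subspaces in [1, §2] are not needed either.
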